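# The Work Required to Solve a Linear System with a Given Field of Values, Definite or Not, and a Parameter-Free Two-Stage Iteration

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Suppose that a nonsingular system

$$Ax=b \tag{0.1}$$

is to be solved iteratively, with the help of a fast direct solver for a Hermitian positive definite matrix $P$. Golub and Overton (1981) did this for a convection-diffusion equation, with $P$ the negative discrete Laplacian. They split $A=M-N$ into symmetric and skew-symmetric parts, and used an outer Richardson iteration preconditioned by $M$ and an inner iteration preconditioned by $P$. Their aim was to minimize the number $W$ of calls to the fast solver. They remarked that the best parameters are not known in practice, and suggested choosing the inner tolerance dynamically. In this paper we ask how small $W$ can be made by any arrangement of the computation, when $M$ need not be definite, and how much is lost if nothing about $A$ is known in advance.

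Replacing $A$, $x$, $b$ by $P^{-1/2}AP^{-1/2}$, $P^{1/2}x$, $P^{-1/2}b$, we may take $P=I$. One call then produces $b$, or a vector $Av+A^*v'$ from given $v$ and $v'$. Scalars such as $v^*v'$ and $v^*Av'$ require no call. A *polynomial method* is one which forms its vectors by these operations and by linear combinations, with coefficients chosen in any way. The Golub–Overton procedure is a polynomial method for any sequence of inner tolerances, as is GMRES.

Let $F(A)=\{y^*Ay:\|y\|=1\}$ be the field of values. For a compact convex set $\Omega\subset\mathbb C$ and $s>0$, let $\mathcal A(\Omega,s)$ be the class of matrices, of all orders, with $F(A)\subset\Omega$ and $\|A^{-1}\|\le 1/s$. The origin may lie in $\Omega$. We seek $\hat x$ with

$$\|x-\hat x\|\le\varepsilon\|b\|/s,\qquad 0<\varepsilon<1. \tag{0.2}$$

For complex numbers write $u\cdot z=\operatorname{Re}(\bar uz)$, and define

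$$h(u)=\max\Big(s|u|,\ \max_{z\in\Omega}u\cdot z\Big),$$

$$\chi(\Omega,s)=\frac1s\max\big\{|q| : (u\cdot q)^2\le h(u)\,h(-u)\ \text{ for all }u\in\mathbb C\big\}. \tag{0.3}$$

For a single matrix put $\chi(A)=\chi(F(A),1/\|A^{-1}\|)$. If $\kappa=\|A\|\,\|A^{-1}\|$, then $\sqrt{\kappa/2}\le\chi(A)\le\kappa$. We show that $\chi$ plays, for general matrices, the part which $\sqrt\kappa$ plays for positive definite ones.

1. For every $\Omega$ and $s$, a short recurrence achieves (0.2) on $\mathcal A(\Omega,s)$ with $W\le 29\chi\log(5/\varepsilon)+3$ (Theorem 1).

2. Suppose $\operatorname{dist}(0,\Omega)\le s$, and $\chi$ and $1/\varepsilon$ exceed absolute constants. Then every polynomial method needs $W\ge c\chi\log(1/\varepsilon)$ in the worst case. For $\varepsilon\le\chi^{-6}$ the same bound holds for every randomized algorithm which uses $A$ only through products with $A$ and $A^*$ (Theorem 2). The first assumption can always be arranged, since raising $s$ to $\operatorname{dist}(0,\Omega)$ does not change the class.

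3. A deterministic two-stage method, which is given no information about $A$ and stores a fixed number of vectors, reduces the residual of any nonsingular system by a factor $\varepsilon$ with $W\le C\chi(A)\big(\log(1/\varepsilon)+\log^3(2\kappa)\big)$ (Theorem 3).

The order of the work has been known for special classes. If only $\kappa$ is given, conjugate gradients on the normal equations use $O(\kappa)$ products per digit, and Dereziński, Epperly and Meyer (2026) show that even randomized algorithms need this many. See de Boor and Rice (1982) for symmetric indefinite matrices, Chen and Wei (2023) for accelerated methods when $M$ is positive definite, and Golub and Overton (1988) for inexact Chebyshev iteration. The field of values bounds for GMRES of Beckermann (1.e. by Faber polynomials; see Beckermann (2005)) and of Spillane and Szyld (2025) require $0\notin\Omega$. Indeed, GMRES can stagnate until its last step when $\Omega$ contains the disc $|z|\le s$.

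For normal matrices with eigenvalues in a sector of fixed half-angle $\vartheta$, Chen, Epperly, Mahoney, Meyer and Urschel (2026) prove that methods which do not use $A^*$ need of order $\kappa^{\pi/(2\pi-2\vartheta)}$ products per digit. For $\vartheta<\pi/2$ we obtain $O(\sqrt\kappa)$, without normality. This remains true if the vertex of the sector is moved a distance $O(s)$ past the origin. We know of no earlier determination of the work for general $\Omega$ and $s$.

Several of our tools are borrowed. The enlarged system of Section 1 is an algebraic form of the reduction of an elliptic equation to first order; see Cai, Lazarov, Manteuffel and McCormick (1994), and see Somma and Boixo (2013) for a related device. The set of points $q$ in (0.3) is a geometric mean of two convex bodies in the sense of Böröczky, Lutwak, Yang and Zhang (2012). The inscribed parabola of Section 2 is modelled on the inscribed ellipses which Sarantopoulos (1991) used to bound derivatives of polynomials. Section 3 combines iterated regularization (Riley (1955)), the updating of a convex hull during the iteration (Manteuffel (1978)), and centre of gravity cuts (Newman (1965)).

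We assume exact arithmetic. Our constants are not claimed to be sharp, and we do not know whether an additive term is necessary in Theorem 3. The norm of a vector or matrix is the Euclidean one, $D_r$ is the disc $|z|\le r$, and $c$, $C$ denote positive absolute constants which may change from line to line.

## 1. Splittings into two Hermitian terms

Choose $\tau>0$, numbers $\lambda_1,\lambda_2\in(0,1]$, and $u_1,u_2\in D_{1/\tau}$ which are linearly independent over the reals. Let $\alpha_1,\alpha_2\in\mathbb C$ be the dual basis, so that $z=\alpha_1(u_1\cdot z)+\alpha_2(u_2\cdot z)$ for all $z$. The Hermitian matrices $H_i=\frac12(\bar u_iA+u_iA^*)$ satisfy $y^*H_iy=u_i\cdot(y^*Ay)$, and therefore

$$A=\alpha_1H_1+\alpha_2H_2. \tag{1.1}$$

Since $u_i\cdot\alpha_i=1$, we have $|\alpha_i|\ge\tau$. Put

$$\Gamma=|\alpha_1|\lambda_1^{-1/2}+|\alpha_2|\lambda_2^{-1/2}\ \ge 2\tau.$$

We call the splitting *valid on a subspace* $Z$ if

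$$-1/\lambda_i\le y^*H_iy\le 1,\qquad i=1,2, \tag{1.2}$$

for all unit vectors $y\in Z$, and *valid* if this holds on the whole space.

Let $E_i=I-H_i$. On triples of vectors $\xi=(\xi_0,\xi_1,\xi_2)$ introduce the Hermitian form

$$\langle\xi,\eta\rangle=\eta_0^*\xi_0+\eta_1^*E_1\xi_1+\eta_2^*E_2\xi_2, \tag{1.3}$$

and the operators

$$B_1\xi=(\xi_0-E_1\xi_1,\ \xi_1-\xi_0,\ 0),\qquad B_2\xi=(\xi_0-E_2\xi_2,\ 0,\ \xi_2-\xi_0).$$

These are self-adjoint for (1.3). Hence $B=\alpha_1B_1+\alpha_2B_2$ has adjoint $B^*=\bar\alpha_1B_1+\bar\alpha_2B_2$. Applying $B$ or $B^*$ takes one call. The map $Jy=(y,y,y)$ has adjoint $J^*\xi=\xi_0+E_1\xi_1+E_2\xi_2$, and (1.1) gives

$$J^*B\xi=A\xi_0,\qquad J^*B^*\xi=A^*\xi_0. \tag{1.4}$$

For a valid splitting, (1.3) is positive semidefinite, and we write $\|\xi\|=\langle\xi,\xi\rangle^{1/2}$. Self-adjoint operators preserve the null space of the form, so we may pass to the quotient and treat (1.3) as an inner product. The component $\xi_0$ is well defined on the quotient.

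**Method 1.**

Choose a valid splitting with $\tau=s$. Starting from $\xi=0$, take $m$ steps of the conjugate gradient method, in the inner product (1.3), on the normal equations of

$$B\xi=(b,0,0). \tag{1.5}$$

Set $\hat x=\xi_0$.

### 1.1 Convergence analysis

Assume that the splitting is valid. Then $\|E_i\|\le2/\lambda_i$, and

$$\langle B_i\xi,\xi\rangle=\|\xi_0\|^2+\xi_i^*E_i\xi_i-2\operatorname{Re}\,\xi_0^*E_i\xi_i .$$

The last term is at most $\|E_i\|^{1/2}(\|\xi_0\|^2+\xi_i^*E_i\xi_i)$ in modulus. Thus $\|B_i\|\le1+\|E_i\|^{1/2}$, and

$$\|B\|\le(1+\sqrt2)\,\Gamma. \tag{1.6}$$

Only the square root of $\|E_i\|$ enters here. We must show that this gain is not lost in the inverse. We shall use the inequality

$$\|Jy\|^2=3\|y\|^2-(u_1+u_2)\cdot(y^*Ay)\le3\|y\|^2+\frac2\tau|y^*Ay|. \tag{1.7}$$

**Lemma 1.** *Suppose that the splitting is valid, $\tau=s$ and $\|A^{-1}\|\le1/s$. Then $\|A^{-1}J^*\|\le\sqrt5/s$ and $\|B^{-1}\|\le6/s$.*

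*Proof.* If $A^*y=v$, then $\|y\|\le\|v\|/s$ and $|y^*Ay|\le\|v\|^2/s$. So (1.7) gives $\|Jy\|^2\le5\|v\|^2/s^2$, and the first bound follows on taking adjoints.

Now let $B\xi=f$ and $X=\|J\xi_0\|$. By (1.4), $A\xi_0=J^*f$, so $\|\xi_0\|\le\sqrt5\|f\|/s$ and $|\xi_0^*A\xi_0|\le X\|f\|$. By (1.7),

$$X^2\le15\|f\|^2/s^2+2X\|f\|/s,$$

whence $X\le5\|f\|/s$. Finally $\xi=J\xi_0+(0,f_1/\alpha_1,f_2/\alpha_2)$, and $|\alpha_i|\ge s$. $\square$

The condition number of $B$ is therefore at most $K=14.5\,\Gamma/s$. By the usual Chebyshev bound, the residual $f$ of (1.5) after $m$ steps has norm at most $2e^{-2m/K}\|b\|$. Since $x-\xi_0=A^{-1}J^*f$ by (1.4), we obtain

$$\|x-\hat x\|\le5e^{-2m/K}\|b\|/s,\qquad W\le2m+1. \tag{1.8}$$

### 1.2 Optimal parameters

We first record some properties of $\chi$. The function $h$ is the support function of $\Omega_s=\operatorname{conv}(\Omega\cup D_s)$. If $z$ and $-\theta z$ lie in $\Omega_s$, with $\theta>0$, then $q=\sqrt\theta\,z$ satisfies the constraints in (0.3). Let $L=\max\{|z|:z\in\Omega_s\}$. Taking $|z|=L$ and $\theta=s/L$, and using $h(u)\le L|u|$, we find

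$$\sqrt{L/s}\le\chi(\Omega,s)\le L/s. \tag{1.9}$$

The numerical radius of $A$ lies between $\frac12\|A\|$ and $\|A\|$, so this gives the bounds on $\chi(A)$ quoted in the introduction. Comparison of support functions also shows that

$$\chi(\Omega',\tau)\le\max(1,s/\tau)\,\chi(\Omega,s)\qquad\text{if }\Omega'\subset\Omega. \tag{1.10}$$

Now let $\Omega$ and $\tau$ be given, and form $h$ and $L$ with $\tau$ in place of $s$. Define the convex sets

$$Q_\lambda=\{u\in D_{1/\tau}:\ -1/\lambda\le u\cdot z\le1\ \text{ for all }z\in\Omega\}\ \supset D_{1/L}.$$

A splitting with $u_i\in Q_{\lambda_i}$ is valid whenever $F(A)\subset\Omega$. Let $g_\lambda$ be the centroid of $Q_\lambda$. We choose the parameters to maximize $\sqrt{\lambda_1\lambda_2}\,|\operatorname{Im}(\bar u_1u_2)|$ under one of two sets of constraints. The second will be needed in Section 3.

*Rule (a):* $\tau/L\le\lambda_i\le1$ and $u_i\in Q_{\lambda_i}$.

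*Rule (b):* $\lambda_i$ is a power of 2 in $(\tau/(2L),1]$ and $u_i\in\frac12(g_{\lambda_i}+Q_{\lambda_i})$.

**Lemma 2.** *Rule (a) gives $\Gamma\le2\tau\chi(\Omega,\tau)$, and Rule (b) gives $\Gamma\le9\tau\chi(\Omega,\tau)$.*

*Proof.* The maximum is attained and is positive. The numbers $q_i=\alpha_i/\sqrt{\lambda_i}$ form the basis dual to $\sqrt{\lambda_1}u_1,\sqrt{\lambda_2}u_2$, and $\Gamma=|q_1|+|q_2|$. By maximality and Cramer's rule,

$$\sqrt\lambda\,|u\cdot q_i|\le1 \tag{1.11}$$

for every pair $(u,\lambda)$ which the rule allows.

Take any $v\ne0$, with its sign chosen so that $h(v)\le h(-v)$. Put $u=v/h(v)$ and $\lambda=h(v)/h(-v)$. Then $\tau/L\le\lambda\le1$ and $u\in Q_\lambda$. Under Rule (a), (1.11) reads $(v\cdot q_i)^2\le h(v)h(-v)$, so $|q_i|\le\tau\chi$.

Under Rule (b), let $\lambda'$ be the power of 2 in $(\lambda/2,\lambda]$. Then $u\in Q_{\lambda'}$. Applying (1.11) to $\frac12(g_{\lambda'}+u)$ and to $g_{\lambda'}$ gives $\sqrt{\lambda'}\,|u\cdot q_i|\le3$. Hence $(v\cdot q_i)^2\le18h(v)h(-v)$, and $|q_i|\le\sqrt{18}\,\tau\chi$. $\square$

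With Rule (a) we have $K\le29\chi$ in (1.8), and we arrive at our first result.

**Theorem 1.** *Let $\Omega$ be any compact convex set and let $s>0$. For every $A\in\mathcal A(\Omega,s)$ and every $b$, Method 1 with Rule (a) achieves (0.2) with*

$$W\le29\,\chi(\Omega,s)\log(5/\varepsilon)+3.\qquad\square$$

## 2. A lower bound for the work

Throughout this section $\Omega$ meets $D_s$, and $\chi=\chi(\Omega,s)\ge\chi_0$, where $\chi_0$ is a sufficiently large absolute constant. We shall find a parabolic arc in $\Omega$ which passes near the origin with speed at least $cs\chi$, and place the eigenvalues of $A$ on it.

**Lemma 3.** *There is a polynomial $\gamma(t)=z_1+qt+pt^2$ with $\gamma([-1,1])\subset\Omega$ and*

$$|z_1|\le3s,\qquad |q|\ge s\chi/50,\qquad |p|\le2s\chi^2.$$

*Proof.* The bound on $p$ is automatic, since $p=\frac12(\gamma(1)+\gamma(-1))-\gamma(0)$ and $L\le s\chi^2$ by (1.9).

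We first construct an arc in $\Omega_s$. Let $q_0$ attain the maximum in (0.3). We claim that some $p_0$ satisfies

$$u\cdot p_0\le\tfrac12-\tfrac14(u\cdot q_0)^2\qquad\text{whenever }h(u)\le1. \tag{2.1}$$

Finitely many of these inequalities confine $p_0$ to a bounded set. By Helly's theorem it is therefore enough to satisfy any three of them. If those for $u_1,u_2,u_3$ were inconsistent, Farkas' lemma would give weights $w_j\ge0$ with

$$\sum w_j=1,\qquad\sum w_ju_j=0,\qquad\sum w_j(u_j\cdot q_0)^2>2.$$

But

$$w_j(u_j\cdot q_0)^2\le h(u_j)\,h(-w_ju_j)\le h\Big(\sum_{l\ne j}w_lu_l\Big)\le1-w_j,$$

and the three right-hand sides sum to 2. This proves the claim.

Put $\gamma_0(t)=q_0t/\sqrt2+p_0t^2$. If $h(u)\le1$, $|t|\le1$ and $y=t\,(u\cdot q_0)$, then (2.1) gives

$$u\cdot\gamma_0(t)\le y/\sqrt2-y^2/4+t^2/2\le1.$$

Hence $\gamma_0([-1,1])\subset\Omega_s$.

It remains to pass from $\Omega_s$ to $\Omega$. Take $z_0\in\Omega\cap D_s$ and put $\Omega'=\Omega-z_0$. After a rotation of the plane, a point of $\Omega'$ of largest modulus is a real number $L'>0$. By (1.9), $L'\ge L-s\ge8s$.

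*Case 1: some $z\in\Omega'$ has $|\operatorname{Im}z|\ge\frac14\max(s,|z|)$.* The triangle with vertices $0$, $s$ and $sz/\max(s,|z|)$ lies in $\Omega'\cap D_s$. Its area is at least $s^2/8$ and its perimeter at most $4s$, so its inradius is at least $s/16$. Hence there is $z_1\in D_{2s}$ with $D_{s/16}\subset\Omega-z_1$. It follows that

$$\Omega_s\subset(\Omega-z_1)+D_{2s}\subset33(\Omega-z_1),$$

and we may take $\gamma=z_1+\gamma_0/33$.

*Case 2: there is no such $z$.* Then $|\operatorname{Im}z|\le\frac13(s+|\operatorname{Re}z|)$ on $\Omega'$. Let $z_-\in\Omega'$ have the least real part, $-a$, so that $0\le a\le L'$. For the two orthonormal directions $u=(1\pm i)/\sqrt2$ we have $-u\cdot z\le(4a+s)/(3\sqrt2)\le a+s$ on $\Omega'$. Therefore $h(-u)\le a+2s$ and $h(u)\le L'+s$, and

$$(s\chi)^2\le2(a+2s)(L'+s)\le\tfrac92(a+s)L'. \tag{2.2}$$

Define $\theta>0$ by $\theta^2=(a+s)/(a+L')\le5/8$, and let

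$$\gamma(t)=z_0+z_-+(L'-z_-)\big(\theta+(1-\theta)t\big)^2.$$

For $|t|\le1$ this lies on a segment in $\Omega$. The point $\gamma(0)-z_0$ has real part $s$, hence imaginary part at most $2s/3$ in modulus, so $|\gamma(0)|\le3s$. Finally, by (2.2),

$$|q|\ge2\theta(1-\theta)(a+L')\ge0.4\sqrt{(a+s)L'}\ge s\chi/6.\qquad\square$$

Let $S=\{t\in[-1,1]:|\gamma(t)|\ge s\}$. The next proof uses an argument of the type due to Logvinenko and Sereda (1974).

**Lemma 4.** *Every polynomial $\varphi$ of degree at most $k$ satisfies*

$$\max_{t\in S}|1/\gamma(t)-\varphi(t)|\ge(c/s)\,e^{-Ck/\chi}.$$

*Proof.* Put $\Delta=s/|q|\le50/\chi$, which is small. Let $t_1,t_2$ be the zeros of $\gamma$, with $|t_1|\le|t_2|$. The relations between zeros and coefficients give $|t_1|\le2|z_1|/|q|\le6\Delta$ and $|pt_2|\ge|q|/2$.

Suppose $|t|>12\Delta$, so that $|t-t_1|\ge|t|/2$. If $|t|\le|t_2|/2$, then $|\gamma(t)|\ge|q||t|/8>s$. Otherwise $|\gamma(t)|\ge|q||t-t_2|/8$. Thus $[-1,1]\setminus S$ is covered by the intervals

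$$|t|\le12\Delta,\qquad|t-\operatorname{Re}t_2|\le8\Delta. \tag{2.3}$$

If $p=0$ there is no $t_2$, the bound on $t_1$ still holds, and the first interval suffices.

Choose $r\in\{\frac12,1\}$ so that $\pm r$ are at distance at least $\frac18$ from the intervals (2.3). Wherever $r\sin\theta$ lies in one of these intervals, its derivative has modulus at least $\frac14$. Hence the set

$$\Theta=\{\theta\in\mathbb R:r\sin\theta\in S\}$$

omits measure at most $320\Delta$ from each period. Put $\ell=640\Delta$. Every interval of length $2\ell$ meets $\Theta$ in measure at least $\ell$. Consequently $\Theta$ has harmonic measure at least $1/(2\pi)$ in the upper half-plane, at every point with $\operatorname{Im}\theta=\ell$.

Let $\rho=s\max_S|1/\gamma-\varphi|$ and $R=1-\gamma\varphi$, and define

$$\Phi(\theta)=R(r\sin\theta)\left(\frac{\sin(\theta/\ell)}{\theta/\ell}\right)^2.$$

This function is entire, of exponential type at most $k'=k+2+2/\ell$. Its modulus has a finite supremum $m$ on the real axis. By Lemma 3, for $\theta\in\Theta$,

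$$|\Phi(\theta)|\le\rho\Big(3+\frac{|\theta|}\Delta+\frac{5000\,\theta^2}{\Delta^2}\Big)\min\Big(1,\frac{\ell^2}{\theta^2}\Big)\le C\rho.$$

By the Phragmén–Lindelöf theorem, the suprema of $|\Phi|$ on two horizontal lines a distance $y$ apart differ by a factor at most $e^{k'y}$. Suppose $m>C\rho$. The two-constants theorem, applied to $e^{ik'\theta}\Phi(\theta)$, bounds $|\Phi|$ on the line $\operatorname{Im}\theta=\ell$ by $e^{k'\ell}m(C\rho/m)^{1/(2\pi)}$. Returning to the real axis, we get

$$m\le e^{2k'\ell}m\,(C\rho/m)^{1/(2\pi)}.$$

So in all cases $m\le C\rho\,e^{4\pi k'\ell}$.

Now $R(t_1)=1$, and $\theta_1=\arcsin(t_1/r)$ satisfies $|\theta_1|\le24\Delta$. Therefore $\frac12\le|\Phi(\theta_1)|\le me^{k'\ell}$. Since $k'\ell\le C(1+k/\chi)$, the lemma follows. $\square$

Let $\varphi_0$ be a best uniform approximation to $1/\gamma$ on $S$ of degree at most $2k$. By the characterization of best approximations (Rivlin and Shapiro (1961)), there are finitely many points $t_j\in S$ at which the error has maximal modulus, and weights $w_j>0$ of sum one, for which the error is orthogonal to all polynomials of that degree. Thus $\varphi_0$ is also best in the weighted least squares sense, with the same error. Take

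$$X=\operatorname{diag}(t_j),\qquad A=\gamma(X),\qquad b=(\sqrt{w_j}).$$

Then $A\in\mathcal A(\Omega,s)$ and $\|b\|=1$. Both $A$ and $A^*$ are quadratics in $X$, so after $k$ calls a polynomial method has $\hat x=\varphi(X)b$ with $\deg\varphi\le2k$. By Lemma 4,

$$\|x-\hat x\|\ge(c/s)\,e^{-Ck/\chi}. \tag{2.4}$$

For general algorithms we use Theorem 2.4 of Dereziński, Epperly and Meyer (2026), which states the following. Let $S\subset\mathbb R$ be bounded. Let $g:S\to\mathbb R$ satisfy $\max_S|g-\varphi|\ge\beta\max_S|g|$ for all polynomials $\varphi$ of degree at most $k$, and let $n\ge Ck^6/\beta^2$. Suppose that a randomized matrix-vector algorithm estimates $\operatorname{tr}g(X)$ to within $5\|g(X)\|_F$, with probability at least $2/3$, for every real symmetric $X$ of order $n$ with eigenvalues in $S$. Then it uses at least $\lfloor k/2\rfloor$ products with $X$.

Let $\varepsilon\le\chi^{-6}$ and $k=\lfloor c'\chi\log(1/\varepsilon)\rfloor$, where $c'$ is a small absolute constant. By Lemma 4, one of the functions

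$$g=2/s+\operatorname{Re}(1/\gamma),\qquad g=2/s+\operatorname{Im}(1/\gamma)$$

satisfies the hypothesis with $\beta=c\varepsilon^{1/4}$. Note that $1/s\le g\le3/s$ on $S$. Since $k^6/\beta^2\le C\varepsilon^{-3/2}\log^6(1/\varepsilon)$, we may take $n\le\varepsilon^{-2}$ if $\chi_0$ is large.

Suppose that an algorithm achieves (0.2) with probability at least $5/6$. Apply it to $A=\gamma(X)$ and a vector $b$ of independent random signs. Each product with $A$ or $A^*$ costs at most four real products with $X$. From the real or imaginary part of $\hat x$ we obtain $y$ with $\|y-g(X)b\|\le\varepsilon\sqrt n/s$, and then

$$|b^Ty-b^Tg(X)b|\le\varepsilon n/s\le\sqrt n/s\le\|g(X)\|_F.$$

The variable $b^Tg(X)b$ has mean $\operatorname{tr}g(X)$ and variance at most $2\|g(X)\|_F^2$. By Chebyshev's inequality, $b^Ty$ is within $5\|g(X)\|_F$ of the trace with probability at least $1-\frac16-\frac18>\frac23$. The algorithm must therefore use at least $\frac14\lfloor k/2\rfloor$ products. Together with (2.4), this proves:

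**Theorem 2.** *There are absolute constants $c,\varepsilon_0,\chi_0>0$ with the following property. Let $\Omega$ be compact and convex, with $\operatorname{dist}(0,\Omega)\le s$ and $\chi=\chi(\Omega,s)\ge\chi_0$.*

*(a) For $\varepsilon\le\varepsilon_0$ there are $A\in\mathcal A(\Omega,s)$ and $b$ for which every polynomial method needs $W\ge c\chi\log(1/\varepsilon)$ to achieve (0.2).*

*(b) Let $\varepsilon\le\chi^{-6}$. Suppose that a randomized algorithm uses $A$ only through products with $A$ and $A^*$, and achieves (0.2) with probability at least $5/6$ for all $A\in\mathcal A(\Omega,s)$ and all $b$. Then it needs at least $c\chi\log(1/\varepsilon)$ products in the worst case.* $\square$

## 3. Dynamic choice of the parameters

From now on in this section, $s=1/\|A^{-1}\|$, and neither $s$ nor $F(A)$ is known. We keep a trial value $\tau$ and the convex hull $\Omega\subset F(A)$ of some Rayleigh quotients. The splitting chosen from these may not be valid, and then (1.3) may be indefinite.

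When the iteration is slow, we must decide whether $\tau$ is too large or $\Omega$ too small. Lemma 1 does not help, because its proof applies (1.2) to vectors which are never computed. We therefore use an inner system whose stability does not depend on $A^{-1}$.

Let $\Pi\xi=(\xi_0,0,0)$. On pairs of triples $\omega=(\eta,\xi)$, with the sum of the two forms (1.3), define the self-adjoint operator

$$G\omega=(B\xi+\tau\Pi\eta,\ \ B^*\eta-\tau\Pi\xi). \tag{3.1}$$

Put

$$K=\frac{24\Gamma}\tau,\qquad Y=\frac{(K^2+1)I-2(8G/\tau)^2}{K^2-1}.$$

To solve $G\omega=d$ we apply the Chebyshev semi-iteration (Golub and Varga (1961)) to $G^2\omega=Gd$, starting from zero and using the interval $[(\tau/8)^2,(3\Gamma)^2]$. Its iterates $\omega_k$ have residuals

$$d_k=d-G\omega_k=\rho_kT_k(Y)d,\qquad \rho_k=1\Big/T_k\Big(\frac{K^2+1}{K^2-1}\Big)\le2e^{-2k/K}. \tag{3.2}$$

We also need $\psi_k=U_{k-1}(Y)d$. Here $T_k$ and $U_k$ are the Chebyshev polynomials of the first and second kinds. All these vectors come from three-term recurrences, at a cost of $O(k)$ calls.

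**Method 2.**

Set $\hat x=0$, $\tau=\|Ab\|/\|b\|$, $\Omega=\{b^*Ab/b^*b\}$ and $\delta=1/100$.

*Step 1.* Choose a splitting from $\Omega$ and $\tau$ by Rule (b). Set $f=(b-A\hat x,0,0)$ and

$$k_1=\lceil\tfrac12K\log(2/\delta)\rceil,\qquad k_2=\lceil\tfrac12K\log(2K/\delta)\rceil.$$

*Step 2.* With $d=(f,0)$, compute $\omega_{k_1}=(\eta,\xi)$ and $f^+=f-B\xi$. *Accept* the step if the splitting is valid on the span of $J^*f^+$ and the components of $f^+$, and $\|f^+\|\le\frac12\|f\|$. In that case replace $\hat x$ by $\hat x+\xi_0$ and $f$ by $f^+$, stop if $\|b-A\hat x\|\le\varepsilon\|b\|$, and otherwise repeat Step 2.

*Step 3.* If the step is rejected, continue the inner iteration to $k_2$, and write $d_{k_2}=(f'',g'')$. Let $Z$ be the span of $J^*f^+$, $J^*g''$ and the components of

$$d,\quad\omega_k,\quad d_k,\quad G^j\psi_k\qquad(k=k_1,k_2;\ \ j=0,1,2,3).$$

If some unit vector $y\in Z$ violates (1.2), replace $\Omega$ by the convex hull of $\Omega$ and $y^*Ay$. If there is none, halve $\tau$. Return to Step 1.

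Since $\dim Z\le80$, the tests of (1.2) are Hermitian eigenvalue problems of bounded order. These, and the planar computations in Rule (b), need no calls. By (1.4), we always have $J^*f=b-A\hat x$.

### 3.1 Convergence analysis

**Lemma 5.** *Suppose that the splitting is valid on a subspace $Z$.*

*(a) If the components of $\omega$ and $G\omega$ lie in $Z$, then $\frac18\tau\|\omega\|\le\|G\omega\|\le3\Gamma\|\omega\|$.*

*(b) If $J^*f$ and the components of $f$ lie in $Z$, then $\|J^*f\|\le K\|f\|$.*

*Proof.* Replacing $A$ by its compression to $Z$ changes none of the quantities concerned. We may thus assume that the splitting is valid, although $A$ may now be singular. Part (b) follows from

$$\|J\|^2\le1+2/\lambda_1+2/\lambda_2\le3(\Gamma/\tau)^2.$$

The upper bound in (a) follows from (1.6) and $\tau\le\Gamma/2$.

For the lower bound let $G(\eta,\xi)=(f,g)$, and put

$$R^2=\|J\xi_0\|^2+\|J\eta_0\|^2,\qquad V=\|(f,g)\|.$$

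By (1.4),

$$A\xi_0+\tau\eta_0=J^*f,\qquad A^*\eta_0-\tau\xi_0=J^*g. \tag{3.3}$$

Multiply these equations by $\eta_0^*$ and $\xi_0^*$ respectively, subtract, and take real parts. This gives

$$\tau(\|\xi_0\|^2+\|\eta_0\|^2)\le RV.$$

Multiplying instead by $\xi_0^*$ and $\eta_0^*$ gives

$$|\xi_0^*A\xi_0|+|\eta_0^*A\eta_0|\le RV+2\tau\|\xi_0\|\|\eta_0\|\le2RV.$$

By (1.7), $R^2\le7RV/\tau$. As in Lemma 1, $(\eta,\xi)$ differs from $(J\eta_0,J\xi_0)$ by at most $V/\tau$ in norm. Hence $\|\omega\|\le8V/\tau$. $\square$

The next lemma shows that Step 3 does not make $\tau$ needlessly small.

**Lemma 6.** *Step 3 halves $\tau$ only if $\tau>s/30$.*

*Proof.* Suppose that $\tau\le s/30$ and that the splitting is valid on the space $Z$ of Step 3. We show that the step would have been accepted.

Let $k$ be $k_1$ or $k_2$, and put $\phi_\pm=(I\pm Y)\psi_k$. The components of $\phi_\pm$ and $G\phi_\pm$ lie in $Z$. Lemma 5(a) therefore gives $|\langle Y\phi_\pm,\phi_\pm\rangle|\le\langle\phi_\pm,\phi_\pm\rangle$, and so

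$$2\langle(I-Y^2)\psi_k,\psi_k\rangle=\langle(I-Y)\phi_+,\phi_+\rangle+\langle(I+Y)\phi_-,\phi_-\rangle\ge0.$$

The identity $T_k(Y)^2+(I-Y^2)U_{k-1}(Y)^2=I$ now shows that $\|T_k(Y)d\|\le\|d\|=\|f\|$. By (3.2),

$$\|d_{k_1}\|\le\delta\|f\|,\qquad\|d_{k_2}\|\le\delta\|f\|/K.$$

Two more applications of Lemma 5(a) give

$$\tau\|\omega_{k_2}\|\le8(1+\delta)\|f\|,\qquad\tau\|\omega_{k_1}-\omega_{k_2}\|\le16\delta\|f\|.$$

Write $\omega_{k_2}=(\eta'',\xi'')$. The second equation of (3.3) reads $A^*\eta_0''=\tau\xi_0''-J^*g''$. Hence, by Lemma 5(b),

$$s\|\eta_0''\|\le\|A^*\eta_0''\|\le8(1+\delta)\|f\|+\delta\|f\|\le9\|f\|.$$

By (3.1), $f^+$ is the sum of $\tau\Pi\eta$ and the first triple of $d_{k_1}$. Its components thus lie in $Z$, and

$$\|f^+\|\le\|d_{k_1}\|+\tau\|\omega_{k_1}-\omega_{k_2}\|+\tau\|\eta_0''\|\le(17\delta+9\tau/s)\|f\|\le\tfrac12\|f\|.$$

Both conditions for acceptance are satisfied. $\square$

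### 3.2 The total work

Initially $s\le\tau\le\|A\|$. By Lemma 6 we always have $s/60<\tau\le\|A\|$, so $\tau$ is halved at most $\log_2(60\kappa)$ times. Since $\Omega\subset F(A)$, Lemma 2 and (1.10) show that at every stage

$$K\le\bar K:=C\chi(A).$$

We next count the enlargements of $\Omega$. Every $\lambda_i$ used is a power of 2 in $(1/(120\kappa),1]$, and there are $O(\log2\kappa)$ such values. For each of them,

$$D_{1/\|A\|}\subset Q_\lambda\subset D_{60/s} \tag{3.4}$$

at every stage. Halving $\tau$ replaces $Q_\lambda$ by a subset of $2Q_\lambda$, so it multiplies the area by at most 4. Enlarging $\Omega$ does not increase the area.

Suppose that Step 3 finds a violation of (1.2) for the index $i$, and put $\lambda=\lambda_i$. The new $Q_\lambda$ then misses a closed half-plane whose boundary passes through $u_i$. By Rule (b), $u_i=\frac12(g_\lambda+u)$ for some $u$ in the old $Q_\lambda$. So $u_i$ is the centroid of $\frac12(u+Q_\lambda)$, which is a subset of the old $Q_\lambda$ with a quarter of its area. A half-plane containing the centroid of a plane convex body contains at least $4/9$ of its area (Grünbaum (1960)). The area of $Q_\lambda$ is therefore multiplied by at most $8/9$.

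In view of (3.4) and the number of halvings, this happens $O(\log2\kappa)$ times for each $\lambda$. The total number of rejected steps is thus

$$n_r\le C\log^2(2\kappa).$$

Each accepted step at least halves $\|f\|$. By Lemma 5(b) and the acceptance test, the current triple always satisfies $\|b-A\hat x\|\le\bar K\|f\|$. Hence each return to Step 1 multiplies $\|f\|$ by at most $\bar K$, and the method stops after at most

$$1+\log_2(1/\varepsilon)+(n_r+1)\log_2\bar K$$

accepted steps. An accepted step costs $O(\bar K)$ calls and a rejected one $O(\bar K\log\bar K)$. Since $\chi(A)\le\kappa$, we have proved:

**Theorem 3.** *For every nonsingular $A$, every $b\ne0$ and $0<\varepsilon<1$, Method 2 stops with $\|b-A\hat x\|\le\varepsilon\|b\|$ after*

$$W\le C\,\chi(A)\big(\log(1/\varepsilon)+\log^3(2\kappa)\big)$$

*calls. The constant $C$ and the number of vectors stored are absolute.* $\square$

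For $A$ in any class $\mathcal A(\Omega,s)$, this residual bound implies (0.2). Moreover $\chi(A)\le\chi(\Omega,s)$ by (1.10), and $\kappa\le2\chi(A)^2$. So on all the classes of Theorem 2 at once, Method 2 is optimal up to a constant factor and an additive term $C\chi\log^3(2\chi)$ which does not depend on $\varepsilon$. The constant given by our proof is large, and we have made no numerical experiments.

## 4. Symmetric/skew-symmetric splittings

We conclude by evaluating $\chi$ for some classes of matrices $A=M-N$, with $M$ Hermitian and $N$ skew-Hermitian. Each set $\Omega$ below is symmetric about the real axis. Theorem 2(a) then also holds for real matrices and real polynomial methods, as one sees by writing each complex diagonal entry as a real $2\times2$ block.

First let the eigenvalues of $M$ lie in $[-a,\mu]$, where $s\le a\le\mu$, and let $\|N\|\le\nu$. Then $\Omega$ is a rectangle. The remark preceding (1.9) gives a lower bound for $\chi$, and the choices $u=1$ and $u=i$ in (0.3) give an upper bound:

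$$\max(\sqrt{a\mu},\nu)\le s\chi\le\big(a\mu+\max(\nu,s)^2\big)^{1/2}. \tag{4.1}$$

Thus $\chi$ is of order $(\sqrt{a\mu}+\nu)/s$, whereas the bound for the normal equations of (0.1) is of order $(\mu+\nu)/s$. This covers the differential equation of Golub and Overton (1981) with a zero-order coefficient of either sign, provided the discrete problem is nonsingular.

Next replace the bound on $\|N\|$ by the relative bound $|y^*Ny|\le\sigma\,y^*(M+aI)y$. Then

$$\Omega=\{z:\ -a\le\operatorname{Re}z\le\mu,\ \ |\operatorname{Im}z|\le\sigma(\operatorname{Re}z+a)\}.$$

The choices $u=1$ and $u=i-\sigma$ give

$$|\operatorname{Re}q|\le\sqrt{a\mu},\qquad|\operatorname{Im}q-\sigma\operatorname{Re}q|\le(1+\sigma)\sqrt{3a\mu}.$$

In the other direction, $q=\sqrt{a\mu}$ satisfies the constraints in (0.3). So does $q=i\sigma\sqrt{a\mu}$, because by symmetry we need only test $u=t+i$ with $t\ge0$, and then $h(u)\ge\sigma\mu$ and $h(-u)\ge\sigma a$. Hence

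$$\tfrac13(1+\sigma)\sqrt{a\mu}\le s\chi\le3(1+\sigma)\sqrt{a\mu}. \tag{4.2}$$

The Hermitian terms which produce the upper bound are now multiples of $M$ and $\sigma M-iN$.

The positive definite class considered by Golub and Overton, in which $M$ has eigenvalues in $[s,\mu]$ and $M^{-1}N$ has spectral radius at most $\sigma$, is contained in this one with $a=s$. For it we have $h(u)\ge\sigma\mu$ and $h(-u)\ge s\max(\sigma-t,t)\ge\sigma s/2$, so (4.2) holds again. When $(1+\sigma)\sqrt{\mu/s}$ is large, this quantity is therefore the order of the least worst-case number of fast solves per digit. No choice of inner and outer iterations or of tolerances improves on it.

Finally, suppose only that $F(A)$ lies in the sector $|\arg(z+a)|\le\vartheta$, where $a\ge0$ and $\pi/4\le\vartheta<\pi/2$, and let $s=1/\|A^{-1}\|$. This is a matrix form of Gårding's inequality. The outward unit normals $u$ to the two sides satisfy $h(u)\le\max(a,s)$ and $h(-u)\le\|A\|$, from which

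$$\chi(A)\le\frac{\sqrt{\kappa\,\max(1,a/s)}}{\cos\vartheta}.$$

For fixed $\vartheta$ and bounded $a/s$, Methods 1 and 2 thus use $O(\sqrt\kappa)$ calls per digit, apart from the additive term in Theorem 3, although $A$ may be both non-normal and indefinite.

## References

Beckermann, B. (2005). Image numérique, GMRES et polynômes de Faber, C. R. Acad. Sci. Paris 340, pp. 855–860.

Böröczky, K.J., E. Lutwak, D. Yang and G. Zhang (2012). The log-Brunn–Minkowski inequality, Adv. Math. 231, pp. 1974–1997.

Cai, Z., R. Lazarov, T.A. Manteuffel and S.F. McCormick (1994). First-order system least squares for second-order partial differential equations: Part I, SIAM J. Numer. Anal. 31, pp. 1785–1799.

Chen, C., E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel (2026). A new angle on matrix-vector complexity, arXiv:2611.31955.

Chen, L. and J. Wei (2023). Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations, arXiv:2303.09009.

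de Boor, C. and J.R. Rice (1982). Extremal polynomials with application to Richardson iteration for indefinite linear systems, SIAM J. Sci. Stat. Comput. 3, pp. 47–57.

Dereziński, M., E.N. Epperly and R.A. Meyer (2026). The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, version of July 23, 2026.

Golub, G.H. and M.L. Overton (1981). Convergence of a two-stage Richardson iterative procedure for solving systems of linear equations, Computer Science Dept. Report 38, Courant Institute, New York University.

Golub, G.H. and M.L. Overton (1988). The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems, Numer. Math. 53, pp. 571–593.

Golub, G.H. and R.S. Varga (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Numer. Math. 3, pp. 147–168.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10, pp. 1257–1261.

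Logvinenko, V.N. and Yu.F. Sereda (1974). Equivalent norms in spaces of entire functions of exponential type, Teor. Funktsii Funktsional. Anal. i Prilozhen. 20, pp. 102–111.

Manteuffel, T.A. (1978). Adaptive procedure for estimating parameters for the nonsymmetric Tchebychev iteration, Numer. Math. 31, pp. 183–208.

Newman, D.J. (1965). Location of the maximum on unimodal surfaces, J. ACM 12, pp. 395–398.

Riley, J.D. (1955). Solving systems of linear equations with a positive definite, symmetric, but possibly ill-conditioned matrix, Math. Tables Aids Comput. 9, pp. 96–101.

Rivlin, T.J. and H.S. Shapiro (1961). A unified approach to certain problems of approximation and minimization, J. Soc. Indust. Appl. Math. 9, pp. 670–699.

Sarantopoulos, Y. (1991). Bounds on the derivatives of polynomials on Banach spaces, Math. Proc. Cambridge Philos. Soc. 110, pp. 307–312.

Somma, R.D. and S. Boixo (2013). Spectral gap amplification, SIAM J. Comput. 42, pp. 593–610.

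Spillane, N. and D.B. Szyld (2025). Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating, arXiv:2504.05723.
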